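# On Sketching the Predictive Variance of Gaussian Process Regression with Optimal Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Gaussian Process Regression (GPR) spends $O(n^2)$ time and memory on each predictive variance. Ridge leverage score sketches replace $n$ by the effective dimension $d_{\rm eff}$, but the cost stays quadratic, and nothing is saved when $d_{\rm eff}$ is close to $n$. We show that the quadratic cost can be avoided. For every bounded kernel and fixed noise level, a multilevel sketch built in $\tilde O((n/\varepsilon)^2)$ time returns the exact model's variance at any given test point, within a factor $1\pm\varepsilon$, in $\tilde O((n/\varepsilon)^{4/3})$ time and memory. No spectral decay, smoothness or stationarity is assumed. For a general spectrum the cost is $\tilde O(J^2)$, where $J$ solves $J=d_{\rm eff}(\varepsilon\sigma^2\sqrt J)$. We prove that both memory bounds are optimal, up to logarithmic factors, among predictors that see the test point through its kernel values. Randomization is essential: deterministic predictors need $\Omega(n^2)$ bits.

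## 1 Introduction

GPR is usually chosen for its error bars. Bayesian optimization and active learning ask for the predictive variance at many points, often one at a time, so the cost of a single variance query matters in its own right.

**Gaussian Process Regression.** We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,n$, where $f\sim\mathcal{GP}(0,k)$ and the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent. Write $K_{ij}=k(x_i,x_j)$. Throughout, $\kappa\ge1$ is a number with $K_{ii}\le\kappa\sigma^2$ for all $i$.

**Prediction at Test Time.** For a test point $x_*$, let $k_*=(k(x_*,x_i))_{i\le n}$ and $k_{**}=k(x_*,x_*)$. The posterior of $f(x_*)$ has mean and variance (Rasmussen & Williams, 2006)

$$\mu(x_*)=k_*^\top(K+\sigma^2I)^{-1}y,\qquad \mathrm{Var}(x_*)=k_{**}-k_*^\top(K+\sigma^2I)^{-1}k_*. \tag{1}$$

**Computational Challenges.** After an $O(n^3)$ factorization, the mean costs $O(n)$ and the variance costs $O(n^2)$. Malaviya et al. analyze Nyström sketches with $m=\tilde O(d_{\rm eff})$ landmarks drawn by ridge leverage scores, and bound the error in the predictive variance. A prediction then costs $O(m^2)$.

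This leaves a basic question open: how small can a sketch be and still reproduce the uncertainty of the exact model?

The difficulty is cancellation. The variance in (1) can be $\kappa n$ times smaller than either of the two terms that define it. Estimating the quadratic form by a random projection would therefore need about $(\kappa n)^2$ projections, which is worse than storing the inverse.

## 2 Multilevel Sketching for the Predictive Variance in GPR

**Weighted subsets.** From now on we divide $k$ by $\sigma^2$ and $y$ by $\sigma$, so that $\sigma=1$. Relative errors are unaffected.

Let $\phi_i$ and $\phi$ be the feature vectors of $x_i$ and $x_*$ in the reproducing kernel Hilbert space. Let $\Phi$ be the operator with rows $\phi_i^\top$, and put $C=\Phi^\top\Phi$. Then $K=\Phi\Phi^\top$, $k_*=\Phi\phi$ and $k_{**}=\|\phi\|^2$.

**Lemma 1** (Variance of a Weighted Subset). *Let $\Omega$ be a nonnegative diagonal matrix and $M=\Omega^{1/2}(I+\Omega^{1/2}K\Omega^{1/2})^{-1}\Omega^{1/2}$. Then*

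$$(I+\Phi^\top\Omega\Phi)^{-1}=I-\Phi^\top M\Phi. \tag{2}$$

*In particular, $v:=\mathrm{Var}(x_*)=\phi^\top(I+C)^{-1}\phi$.*

*Proof.* This is the Woodbury identity for $\Omega^{1/2}\Phi$. For the last claim take $\Omega=I$. □

**Telescoping across subsets.** A suitably weighted subset of about $\kappa n/t$ points gives a variance $v_t$ that is at most $2tv$. We use such a subset for each $t=1,2,4,\dots,\Lambda$, with $v_1=v$, and write

$$v=v_\Lambda+\sum_{t<\Lambda}(v_t-v_{2t}). \tag{3}$$

The first term absorbs most of the cancellation, and we compute it exactly. The correction at level $t$ has size $O(tv)$ but involves only about $\kappa n/t$ kernel values. The corrections that need many random projections are therefore the ones for which a projection is cheap.

**Computational complexity.** Level $t$ needs about $t^2/\varepsilon^2$ projections and so costs $\kappa nt/\varepsilon^2$. The exact term costs $(\kappa n/\Lambda)^2$. These balance at $\Lambda=(\kappa n\varepsilon^2)^{1/3}$, for a total of $(\kappa n/\varepsilon)^{4/3}$.

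**Our Contributions.**

1. For every bounded kernel, we reproduce the predictions of the exact model on $n$ points at the usual cost of a model on $(\kappa n/\varepsilon)^{2/3}$ points. This holds for training time, memory and query time (Theorem 2).
2. We identify a dimension $J_\varepsilon\le d_{\rm eff}$ that governs the cost for an arbitrary spectrum (Theorem 3).
3. We prove matching memory lower bounds, in $n$, $\kappa$ and $\varepsilon$ and for every effective dimension profile. We also show that deterministic predictors cannot avoid the quadratic cost (Theorem 4).

For fixed $\kappa$ and $\varepsilon$, and ignoring logarithms, the costs are:

| Method | Training time | Stored size and query time |
|---|---|---|
| Exact GPR | $n^3$ | $n^2$ |
| Ridge leverage Nyström | $nd_{\rm eff}^2$ | $d_{\rm eff}^2$ |
| Theorem 2 | $n^2$ | $n^{4/3}$ |
| Theorem 3 | $nd_{\rm eff}^2$ | $J_\varepsilon^2$ |

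**Scope of the results.** The lower bounds concern predictors whose only inputs at query time are their memory, $k_*$ and $k_{**}$. This class includes exact GPR, Nyström methods with landmarks taken from the data, and cached Lanczos approximations of the inverse. It excludes methods that use the coordinates of $x_*$, or that re-evaluate the kernel between training points during a query.

The lower bounds are on memory. They also bound the length of straight-line programs, but not the running time of arbitrary data structures. We report no experiments and have not optimized constants.

## 3 Related Work

Ridge leverage score sampling is due to El Alaoui & Mahoney (2015). Musco & Musco (2017) and Rudi et al. (2018) made it efficient, and we use the coarse-to-fine score computation of the latter. Calandriello et al. (2019) obtained multiplicative guarantees for the GP variance from such landmarks, and Burt et al. (2020) analyzed variational approximations. Like Malaviya et al., they evaluate a dense quadratic form in the landmarks. Hayashi et al. (2020) give additive guarantees for a single uniform subset when the noise variance grows in proportion to $n$.

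Pleiss et al. (2018) and Wenger et al. (2022) store a rank-$r$ surrogate of the inverse in (1). If the surrogate lies below the true inverse, small relative error requires $r=\Omega(n)$ already for $K=I$. Arora & Geoga (2026) obtain fast predictions from geometric structure, which we do not assume.

Random projections are a standard way to estimate leverage scores when features are explicit (Spielman & Srivastava, 2011). Similarly, variances can be estimated from posterior draws (Papandreou & Yuille, 2010; Wilson et al., 2020). For kernels whose prior draws are cheap to evaluate, this can be faster than our method. It needs more than kernel values, and Theorem 4 shows that the extra access matters.

The telescoping in (3) is the multilevel Monte Carlo idea (Giles, 2008), which Hallman & Troester (2022) applied to trace estimation. Hutch++ (Meyer et al., 2021) also combines an exact leading part with a sketched remainder. The closest lower bounds are those of Andoni et al. (2016) for sketches of quadratic forms, which also separate pointwise from uniform guarantees. Our proof embeds a problem of that kind in a GP variance. Fernández et al. (2019) bound the kernel evaluations needed to train kernel ridge regression.

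What is new here is the hierarchy of subsets that controls the cancellation in (1), and the resulting tight bounds.

## 4 Algorithms

**Definition 1.** *For $\gamma>0$, the ridge leverage scores and the effective dimension are*

$$\ell_i(\gamma)=\phi_i^\top(C+\gamma I)^{-1}\phi_i=[K(K+\gamma I)^{-1}]_{ii},\qquad d(\gamma)=\sum_i\ell_i(\gamma).$$

*We write $d_{\rm eff}=d(1)$.*

The function $d(\gamma)$ is nonincreasing, while $\gamma d(\gamma)$ is nondecreasing and at most $\operatorname{Tr}K\le\kappa n$.

Fix $\varepsilon,\delta\in(0,1/2]$. Let $\beta=c_1\log(2\kappa n/(\varepsilon\delta))$, where $c_1$ is a large absolute constant. A *level* is a number $t=2^j$ with $j\in\mathbb Z$.

Each level receives a diagonal weight matrix $\Omega_t$ with support $S_t$. Let $M_t$ be the corresponding matrix from Lemma 1, and put

$$C_t=\Phi^\top\Omega_t\Phi,\qquad T_t=(I+C_t)^{-1},\qquad v_t(x_*)=\phi^\top T_t\phi=k_{**}-k_*^\top M_tk_*.$$

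The matrix $M_t$ is supported on $S_t\times S_t$.

---

**Algorithm 1** Sampling the Levels

1. Choose one of two rules.
   - *Diagonal rule.* Set $t_0=1$ and $u_i(t)=\kappa/t$. Let $\Lambda$ be the least level that is at least $(\kappa n\varepsilon^2)^{1/3}$. Start at $t=\Lambda$.
   - *Leverage rule.* Let $t_0$ be the largest level that is at most $\varepsilon/4$, and $\bar t$ the least level that is at least $2\kappa n$. Set $\Omega_{\bar t}=0$ and start at $t=\bar t/2$. Use $u_i(t)=\frac1n+\frac{3}{2t}v_{2t}(x_i)$ for $t\ge1$, and $u_i(t)=u_i(1)/t^2$ for $t<1$.
2. For each level $t$ from the start down to $t_0$, keep each index $i$ independently with probability $p_i=\min\{1,\beta u_i(t)\}$. Give a kept index the weight $(\Omega_t)_{ii}=1/(p_i\max\{t,1\})$.
3. Under the leverage rule, let $\Lambda$ be the least level $t\ge1$ with $\sum_iu_i(t)\le7t^2/\varepsilon^2$.

---

**Algorithm 2** Compressing the Corrections

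1. Store $M_\Lambda$.
2. For each level $t_0\le t<\Lambda$, restrict all matrices to $S=S_t\cup S_{2t}$ and do the following.
   - Set $W=\Omega_t+\Omega_{2t}$ and $D=W^{-1}(\Omega_{2t}-\Omega_t)$.
   - Set $N=I$ if $t\ge1$, and $N=t^2I+W^{1/2}(K-KM_tK)W^{1/2}$ otherwise.
   - For $j=1,\dots,s_t$, where $s_t=\lceil\beta^2t^2/\varepsilon^2\rceil$, draw a fresh uniform $g\in\{\pm1\}^S$ and store
   $$a_{tj}=(I-M_tK)W^{1/2}N^{-1/2}g,\qquad b_{tj}=(I-M_{2t}K)W^{1/2}DN^{1/2}g.$$

---

Regard the stored vectors as padded with zeros. The answer to a query is

$$\tilde v=k_{**}-k_*^\top M_\Lambda k_*+\sum_{t_0\le t<\Lambda}\frac1{s_t}\sum_{j=1}^{s_t}(a_{tj}^\top k_*)(b_{tj}^\top k_*). \tag{4}$$

Evaluating (4) takes time proportional to the number of stored entries.

## 5 Theoretical Guarantees

We state the upper bounds (Theorems 2 and 3) and then the lower bounds (Theorem 4). Proofs are in the appendix.

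**Setup.** A *kernel-access predictor* has a training phase, which reads entries of $K$ and writes a memory, and a query phase, which maps that memory, $k_*$ and $k_{**}$ to a number $\tilde v$. It is *$(\varepsilon,\delta)$-accurate* if, for every training set and every fixed test point,

$$\Pr\big(|\tilde v-\mathrm{Var}(x_*)|\le\varepsilon\,\mathrm{Var}(x_*)\big)\ge1-\delta.$$

The probability is over the algorithm alone. Time counts arithmetic operations and kernel evaluations. The notation $\tilde O$ hides powers of $\log(2\kappa n/(\varepsilon\delta))$, and for the mean also of $\log(2+\|y\|)$. The resource bounds of our algorithms hold with probability at least $1-\delta$.

### 5.1 Predictive Variance Estimation for Bounded Kernels

**Theorem 2** (Prediction without Spectral Assumptions). *Let*

$$J=\min\{n,\ (\kappa n/\varepsilon)^{2/3}\}.$$

*For every positive semidefinite kernel and every training set with $K_{ii}\le\kappa$, there is an $(\varepsilon,\delta)$-accurate kernel-access predictor with*

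- *training time $\tilde O(J^3)$ and working memory of $\tilde O(J^2)$ numbers,*
- *stored size $\tilde O(J^2)$ bits, and*
- *query time $\tilde O(J^2)$.*

*Within the same bounds, and with probability at least $1-\delta$, it also returns $\tilde\mu$ with $|\tilde\mu-\mu(x_*)|\le\varepsilon\sqrt{\mathrm{Var}(x_*)}$.*

**Remark.** Fast matrix multiplication is not used. The proof allows $\phi$ to be any element of the Hilbert space, so it also covers the posterior variance of a difference $f(x)-f(x')$ or of any other fixed linear combination of function values.

The next result removes the requirement that the test point be fixed in advance. Its hypotheses hold for RBF and Matérn kernels.

**Corollary 1** (Uniform Predictive Variance Approximation). *Let $\mathcal X\subseteq[0,1]^p$. Suppose that $k(x,x)\ge1/\Gamma$ and $\|\phi(x)-\phi(x')\|\le\Gamma\|x-x'\|^h$ on $\mathcal X$, with $\Gamma\ge2$ and $0<h\le1$. At a further factor $\tilde O((p/h)\log(p\Gamma))$ in cost, the variance guarantee of Theorem 2 holds with probability $1-\delta$ for all $x_*\in\mathcal X$ simultaneously.*

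### 5.2 Predictive Variance Estimation for a General Spectrum

**Definition 2.** *For $K\ne0$, the variance dimension $J_\varepsilon$ is the unique positive solution of*

$$J=d(\varepsilon\sqrt J).$$

**Theorem 3** (Prediction under Ridge Leverage Score Sketching). *Suppose $\varepsilon^2d_{\rm eff}\ge1$. The leverage rule gives an $(\varepsilon,\delta)$-accurate kernel-access predictor with stored size $\tilde O(J_\varepsilon^2)$ bits and query time $\tilde O(J_\varepsilon^2)$. Training takes $\tilde O(nd_{\rm eff}+d_{\rm eff}^2/\varepsilon^4)$ kernel evaluations and $\tilde O(nd_{\rm eff}^2+d_{\rm eff}^3/\varepsilon^6)$ time.*

**Corollary 2** (Polynomial Spectrum). *If in addition the $j$-th eigenvalue of $K$ is of order $nj^{-\rho}$ with $\rho>1$, then the stored size and query time are*

$$\tilde O\big((n/\varepsilon)^{4/(2\rho+1)}\big),\qquad\text{whereas}\qquad d_{\rm eff}^2\asymp n^{2/\rho}.$$

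### 5.3 Lower Bounds

In Theorem 4 and Corollary 3, both phases may use unlimited computation and a free shared random string. Memory is measured in the worst case.

**Theorem 4** (Memory Lower Bound). *There are absolute constants $c,\varepsilon_0,J_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, $\lambda\ge1$, $J_0\le J\le n$ and $\lambda J\le\kappa n$. There is a family of $n$-point training sets for the linear kernel, each with*

$$K_{ii}\le\kappa,\qquad \operatorname{rank}K\le J,\qquad\|K\|\le\lambda,$$

*on which a kernel-access predictor needs at least $cJ^2$ bits in either of these cases:*

*(a) it is $(\varepsilon,1/3)$-accurate and $\varepsilon\sqrt J\le\lambda$;*

*(b) with probability at least $2/3$ it has relative error at most $\varepsilon$ at all test points simultaneously.*

*Only test points with $k_{**}\le1$ are needed.*

**Corollary 3** (Optimality). *Let $\varepsilon\le\varepsilon_0$.*

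*(i) Over training sets with $K_{ii}\le\kappa$, an $(\varepsilon,1/3)$-accurate kernel-access predictor needs $\Omega(\min\{n^2,(\kappa n/\varepsilon)^{4/3}\})$ bits.*

*(ii) Let $K^\circ$ be any $n\times n$ kernel matrix with $K^\circ_{ii}\le\kappa$ and $\varepsilon^2d^\circ(1)\ge1$. Over training sets with $K_{ii}\le\kappa$ and $d(\gamma)\le d^\circ(\gamma)$ for all $\gamma$, such a predictor needs $\Omega(J_\varepsilon(K^\circ)^2)$ bits.*

*(iii) A deterministic kernel-access predictor needs $\Omega(n^2)$ bits on the first class and $\Omega(d^\circ(1)^2)$ bits on the second.*

A straight-line program with $s$ operations and $O(\log n)$-bit constants can be written down in $O(s\log(sn))$ bits. Up to a logarithm, these bounds therefore also apply to its length.

**Proposition 5** (Training Lower Bound). *For $\varepsilon\le1/400$, every $(\varepsilon,1/3)$-accurate kernel-access predictor for the class $K_{ii}\le1$ reads at least $n(n-1)/6$ entries of $K$ in expectation on some training set.*

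### 5.4 Interpretation of $J_\varepsilon$

Put $\lambda_*=\varepsilon\sqrt{J_\varepsilon}$. The condition $\varepsilon^2d_{\rm eff}\ge1$ is equivalent to $\lambda_*\ge1$. The optimal predictor has the size of a Nyström model whose noise variance has been inflated from $\sigma^2$ to $\lambda_*\sigma^2$, yet it reports the variance at the true noise level.

The monotonicity properties of $d$ give

$$(d_{\rm eff}/\varepsilon)^{2/3}\le J_\varepsilon\le\min\{d_{\rm eff},\ (\kappa n/\varepsilon)^{2/3}\}.$$

The gain is largest for slowly decaying spectra, where low-rank methods help least. For exponentially decaying spectra $J_\varepsilon$ is comparable to $d_{\rm eff}$, and the quadratic size of a Nyström model is already optimal for that profile.

## 6 Conclusion

With access to kernel values alone, the memory needed for the GP predictive variance is $\tilde\Theta(J_\varepsilon^2)$. For bounded kernels at fixed noise and accuracy it is $\tilde\Theta(n^{4/3})$, and queries can be answered in the same time after nearly quadratic training. It remains open whether a data structure with much larger memory can answer queries polynomially faster.

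## A Common Theoretical Setup

Write $Q=2\kappa n/\varepsilon$ and $U(t)=\sum_iu_i(t)$. The number of levels is $L=O(\log Q)$, so $L\le\beta$ when $c_1$ is large. Since $\|C\|\le\kappa n$, every $\phi$ satisfies

$$\|\phi\|^2\le(1+\kappa n)v,\qquad\|k_*\|^2\le\kappa n\|\phi\|^2\le Q^2v. \tag{5}$$

We use four known results. In them, $c$ denotes a positive absolute constant.

**(F1)** (Tropp, 2012.) Let $Z_i$ be independent, centered, symmetric $n\times n$ matrices with $\|Z_i\|\le R$ and $\|\sum_i\mathbb EZ_i^2\|\le V$. Then

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|\ge s\Big)\le2n\exp\Big(-\frac{s^2}{2V+2Rs/3}\Big).$$

**(F2)** (Vershynin, 2018, Chapter 2.) For a uniform sign vector $g$, the variable $(g^\top a)(g^\top b)-a^\top b$ is centered and has subexponential norm $O(\|a\|\|b\|)$. A sum of independent centered variables with subexponential norms at most $\tau_j$ exceeds $s$ in absolute value with probability at most

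$$2\exp\Big(-c\min\Big\{\frac{s^2}{\sum_j\tau_j^2},\frac{s}{\max_j\tau_j}\Big\}\Big).$$

**(F3)** (Leventhal & Lewis, 2010.) Let $A\succeq I$. Randomized coordinate descent for $Az=b$, choosing coordinate $i$ with probability $A_{ii}/\operatorname{Tr}A$, reads one row per step. Started from zero, it satisfies

$$\mathbb E\|z_s-z\|_A^2\le(1-1/\operatorname{Tr}A)^s\|z\|_A^2.$$

**(F4)** (Vershynin, 2018, Chapter 4.) There is an absolute constant $c_0\ge1$ such that at least half of all matrices in $\{\pm1\}^{q\times q}$ have operator norm at most $c_0\sqrt q$.

## B Accuracy of the Multilevel Sketch

For a level $t$, put $\gamma_t=\max\{t,1\}$, $\eta_t=\min\{t,1\}$ and $H_t=I+C/\gamma_t$.

**Lemma 6** (Quality of the Levels). *With probability at least $1-\delta/4$, every sampled level satisfies*

$$(1-\eta_t/2)H_t\preceq I+C_t\preceq(1+\eta_t/2)H_t,\qquad|S_t|\le2\beta(U(t)+1). \tag{6}$$

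*On the same event, under the leverage rule, $U(t)\le6d(t)+1$ for $1\le t<\bar t$.*

*Proof.* **Step 1: One level.** Condition on the earlier levels, write $\gamma=\gamma_t$ and $\eta=\eta_t$, and suppose that

$$u_i(t)\ge\ell_i(\gamma)/\eta^2\quad\text{for all }i. \tag{7}$$

Work in the span of the $\phi_i$. Let $\psi_i=(C+\gamma I)^{-1/2}\phi_i$ and $Z_i=(\mathbf 1\{i\in S_t\}/p_i-1)\psi_i\psi_i^\top$.

If $p_i=1$ then $Z_i=0$. Otherwise $\|\psi_i\|^2/p_i\le\eta^2/\beta$. Since $\sum_i\psi_i\psi_i^\top\preceq I$, (F1) applies with $R=V=\eta^2/\beta$. Except with probability $2ne^{-\beta/10}$, it gives

$$-\tfrac\eta2(C+\gamma I)\preceq\gamma C_t-C\preceq\tfrac\eta2(C+\gamma I).$$

Dividing by $\gamma$ gives the first part of (6). Since $\mathbb E|S_t|\le\beta U(t)$, the Chernoff bound gives the second part except with probability $e^{-\beta/3}$.

**Step 2: Verifying (7).** Under the diagonal rule, $\ell_i(t)\le\|\phi_i\|^2/t\le\kappa/t$.

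Under the leverage rule we use downward induction. The spectral bound in (6) holds at $\bar t$, because $I\preceq H_{\bar t}\preceq\frac32I$. Suppose it holds at $2t$, with $t\ge1$. Since $H_{2t}\preceq H_t\preceq2H_{2t}$,

$$\tfrac23H_t^{-1}\preceq T_{2t}\preceq4H_t^{-1}.$$

As $\ell_i(t)=\phi_i^\top H_t^{-1}\phi_i/t$, we obtain $\ell_i(t)\le u_i(t)\le6\ell_i(t)+1/n$. This proves (7) and the bound on $U(t)$ for $t\ge1$. For $t<1$, (7) follows from the case $t=1$.

A union bound over the levels finishes the proof. □

**Lemma 7** (Size of a Correction). *Assume (6), and fix $\phi$ and a level $t_0\le t<\Lambda$. There are vectors $\mathbf a,\mathbf b\in\mathbb R^S$, not depending on $g$, such that*

$$a_{tj}^\top k_*=g^\top\mathbf a,\qquad b_{tj}^\top k_*=g^\top\mathbf b,\qquad\mathbf a^\top\mathbf b=v_t-v_{2t},\qquad\|\mathbf a\|\|\mathbf b\|\le24tv.$$

*Proof.* Let $\Psi=W^{1/2}\Phi_S$, where $\Phi_S$ consists of the rows in $S$. Then

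$$\Psi^\top\Psi=C_t+C_{2t},\qquad\Psi^\top D\Psi=C_{2t}-C_t,\qquad\|D\|\le1.$$

By (2), the first two identities hold with

$$\mathbf a=N^{-1/2}\Psi T_t\phi,\qquad\mathbf b=N^{1/2}D\Psi T_{2t}\phi.$$

The third is the resolvent identity $T_t(C_{2t}-C_t)T_{2t}=T_t-T_{2t}$.

For the norms, (6) gives $\Psi^\top\Psi\preceq3H_t$. It also gives, for $s\in\{t,2t\}$,

$$\phi^\top T_sH_sT_s\phi\le2\phi^\top T_s\phi\le4\phi^\top H_s^{-1}\phi\le4\gamma_sv, \tag{8}$$

where the last step uses $H_s\succeq(I+C)/\gamma_s$.

*Case 1: $t\ge1$.* Here $N=I$ and $H_t\preceq2H_{2t}$. By (8), $\|\mathbf a\|^2\le12tv$ and $\|\mathbf b\|^2\le48tv$.

*Case 2: $t\le1/2$.* Here $H_t=H_{2t}=H:=I+C$ and $N=t^2I+\Psi T_t\Psi^\top$. Therefore $\|N^{-1/2}\Psi T_t^{1/2}\|\le1$, and $\|\mathbf a\|^2\le\phi^\top T_t\phi\le2v$. Next,

$$\|\mathbf b\|^2=t^2\|D\Psi T_{2t}\phi\|^2+\|T_t^{1/2}(C_{2t}-C_t)T_{2t}\phi\|^2.$$

By (6), $\|H^{-1/2}(C_{2t}-C_t)H^{-1/2}\|\le3t/2$ and $T_t\preceq2H^{-1}$. With (8) this gives

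$$\|\mathbf b\|^2\le\big(3t^2+2(3t/2)^2\big)\cdot4v=30t^2v.$$

In both cases $\|\mathbf a\|\|\mathbf b\|\le24tv$. □

**Lemma 8** (Accuracy and Rounding). *Condition on levels that satisfy (6).*

*(i) If every $s_t$ is multiplied by an integer $w\ge1$, then for each fixed $\phi$ we have $|\tilde v-v|\le\varepsilon v/2$ except with probability $2e^{-cw\beta}$.*

*(ii) Every stored number has magnitude $Q^{O(1)}$. There is an absolute constant $c_2$ such that changing each stored number by at most $Q^{-c_2}$ changes $\tilde v$ by at most $\varepsilon v/4$, for every $\phi$.*

*Proof.* (i) By Lemma 7, the expectation of (4) telescopes to $v_{t_0}$. Under the diagonal rule $\Omega_1=I$, so $v_{t_0}=v$. Under the leverage rule, (6) gives $|v_{t_0}-v|\le\varepsilon v/4$.

Each centered summand at level $t$ has subexponential norm $\tau_t=O(tv/(ws_t))$. Since $t>\varepsilon/8$,

$$\sum_tws_t\tau_t^2=O\Big(\frac{L\varepsilon^2v^2}{w\beta^2}\Big),\qquad\max_t\tau_t=O\Big(\frac{\varepsilon v}{w\beta^2}\Big).$$

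Apply (F2) with $s=\varepsilon v/4$, and use $L\le\beta$.

(ii) All weights are at most $n$, so $\|M_t\|\le n$ and $\|W\|\le2n$. The eigenvalues of $N$ lie in $[\varepsilon^2/64,7]$. Hence the stored numbers are bounded by $Q^{O(1)}$.

Write (4) as $k_{**}-k_*^\top\tilde Mk_*$, where $\tilde M$ is $M_\Lambda$ minus at most $L$ averages of the matrices $a_{tj}b_{tj}^\top$. The perturbation changes $\tilde M$ by at most $Q^{O(1)-c_2}$ in norm. The claim follows from (5). □

With $w=1$, Lemmas 6 and 8 show that the rounded sketch has relative error at most $3\varepsilon/4$ with probability at least $1-\delta/2$. Each stored number takes $O(\log Q)$ bits.

## C Proofs of the Upper Bounds

**Proof of Theorem 2.** If $J=n$, store $(K+I)^{-1}$, rounded as (5) allows, and $(K+I)^{-1}y$. Otherwise use the diagonal rule. Then $\kappa n/\varepsilon=J^{3/2}$ and $1\le\varepsilon\sqrt J\le\Lambda<2\varepsilon\sqrt J$. Accuracy was proved in Appendix B, so it remains to count resources.

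**Step 1: Size and query time.** By Lemma 6, $|S_t|=\tilde O(\kappa n/t)$. In particular $|S_\Lambda|=\tilde O(J)$, so $M_\Lambda$ has $\tilde O(J^2)$ entries. The stored vectors have

$$\sum_{t<\Lambda}\tilde O\Big(\frac{t^2}{\varepsilon^2}\cdot\frac{\kappa n}t\Big)=\tilde O\Big(\frac{\kappa n\Lambda}{\varepsilon^2}\Big)=\tilde O(J^2)$$

entries in total. A query also needs $n+1=O(J^2)$ kernel values.

**Step 2: Training.** Computing $M_\Lambda$ takes $\tilde O(J^3)$ time. The other matrices $M_t$ are never formed.

Since $N=I$, each stored vector needs one product with a block of $K$ and one linear solve. The system matrix is $A_s=I+\Omega_s^{1/2}K\Omega_s^{1/2}$ restricted to $S_s$, with $s\in\{t,2t\}$. The weights at level $s$ equal $1/\min\{s,\beta\kappa\}$, so

$$\operatorname{Tr}A_s\le2|S_s|+\kappa n/s=\tilde O(\kappa n/t).$$

By (F3) and Markov's inequality, $\tilde O(\kappa n/t)$ steps reach the precision required in Lemma 8(ii). The total failure probability over all solves can be made at most $\delta/4$.

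Each step costs $\tilde O(\kappa n/t)$, so level $t$ costs

$$\tilde O\big((t/\varepsilon)^2(\kappa n/t)^2\big)=\tilde O(J^3).$$

Kernel entries are recomputed when needed, so the solves use $O(n)$ working memory.

**Step 3: The mean.** Let $A=K+I$ and $\alpha=A^{-1}y$. For any $\tilde\alpha$, (5) and $k_*^\top A^{-1}k_*\le k_{**}$ give

$$|k_*^\top(\tilde\alpha-\alpha)|\le\|\tilde\alpha-\alpha\|_A\sqrt{(1+\kappa n)v}.$$

Since $\operatorname{Tr}A\le2\kappa n$, (F3) finds a sufficiently accurate $\tilde\alpha$ in $\tilde O(\kappa n^2)\le\tilde O(J^3)$ time. □

**Proof of Corollary 1.** Both $v$ and $\tilde v$ are quadratic forms in $\phi$ with operator norm $Q^{O(1)}$. We may therefore replace $\phi(x)$ by the unit vector $\phi(x)/\|\phi(x)\|$, on which $v\ge1/Q$.

These unit vectors are Hölder continuous in $x$ with constant $2\Gamma^{3/2}$. For any fixed $c_3$, there is consequently a subset of $\mathcal X$ that approximates all of them within $Q^{-c_3}$ and has log-cardinality $O((p/h)\log(p\Gamma Q))$.

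Apply Lemma 8 on this subset with $w=O((p/h)\log(p\Gamma))$ and take a union bound. For large $c_3$, relative error $3\varepsilon/4$ on the subset implies relative error $\varepsilon$ on $\mathcal X$. □

**Proof of Theorem 3.** Accuracy was proved in Appendix B. Write $J=J_\varepsilon$ and $\lambda_*=\varepsilon\sqrt J\ge1$, and work on the event of Lemma 6.

**Step 1: The exact term.** For $t\ge\lambda_*$ we have $U(t)\le6J+1\le7t^2/\varepsilon^2$. Since $\bar t/2\ge n\ge\lambda_*$, the level $\Lambda$ exists and is less than $2\lambda_*$. By its definition, $|S_\Lambda|=\tilde O(\Lambda^2/\varepsilon^2)=\tilde O(J)$.

**Step 2: The corrections.** If $1\le t<\Lambda$, then $t\le\lambda_*$ and $d(t)\le\lambda_*J/t$. The number of entries stored at this level is

$$\tilde O\Big(\frac{t^2}{\varepsilon^2}\cdot\frac{\lambda_*J}t\Big)\le\tilde O\Big(\frac{\lambda_*^2J}{\varepsilon^2}\Big)=\tilde O(J^2).$$

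If $t<1$, then $|S_t\cup S_{2t}|=\tilde O(d_{\rm eff}/t^2)$, so the level stores $\tilde O(d_{\rm eff}/\varepsilon^2)$ entries. This is also $\tilde O(J^2)$, because $d_{\rm eff}\le\lambda_*J\le\lambda_*^2J$.

**Step 3: Training.** At each level $t\ge1$, the scores require $n$ evaluations of $v_{2t}$, each on $\tilde O(d_{\rm eff})$ points. Algorithm 2 performs dense linear algebra in dimension $\tilde O(d_{\rm eff}/\varepsilon^2)$, with $s_t=\tilde O(d_{\rm eff})$ right-hand sides. These give the stated costs. □

**Proof of Corollary 2.** We have $d(\gamma)\asymp(n/\gamma)^{1/\rho}$ for $1\le\gamma\le n$. The equation $J=d(\varepsilon\sqrt J)$ then gives $J^{\rho+1/2}\asymp n/\varepsilon$. □

## D Proofs of the Lower Bounds

**Proof of Theorem 4.** Let $q=\lfloor J/(600c_0)^2\rfloor$, $r=2q$ and $\varepsilon_0=1/(400c_0)$. By taking $J_0$ large we may assume that $q$ is large.

**Step 1: A packing.** By Hoeffding's inequality, a Hamming ball of radius $q^2/4$ contains at most a fraction $e^{-q^2/8}$ of $\{\pm1\}^{q\times q}$. Choosing greedily among the matrices in (F4) gives a set $\mathcal B$ with $|\mathcal B|\ge\frac12e^{q^2/8}$ such that

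$$\|B\|\le c_0\sqrt q,\qquad\|B-B'\|_F\ge q\quad\text{for distinct }B,B'\in\mathcal B. \tag{9}$$

**Step 2: Training sets.** For $B\in\mathcal B$, define

$$\hat B=\frac1{c_0\sqrt q}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad P=\frac{I+\hat B/10}{1+3\lambda/4},\qquad G=P^{-1}-I.$$

Since $\|\hat B\|\le1$ and $\lambda\ge1$, the eigenvalues of $G$ lie in $[\lambda/2,\lambda]$. Consequently

$$G^{-1}=P+G^{-1}P\preceq(1+2/\lambda)P. \tag{10}$$

Choose $\psi_1,\dots,\psi_r\in\mathbb R^{r+1}$ with Gram matrix $G$. Let $R=\lfloor n/r\rfloor$. The training set consists of $R$ copies of each $\psi_j/\sqrt R$, padded with zero vectors.

Then $C=\sum_j\psi_j\psi_j^\top$, so $K$ has rank $r\le J/2$ and norm at most $\lambda$. Moreover $K_{ii}\le\lambda/R\le2r\lambda/n\le\kappa$.

**Step 3: Queries.** For a unit vector $e\in\mathbb R^r$ and a number $h>0$, put $z=\sqrt{1+3\lambda/4}\,e$. Consider the query with $k_{**}=h$, with kernel value $z_j/\sqrt R$ at every copy of the $j$-th point, and with value zero at the padding. This query does not depend on $B$.

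Define $X_B(e)=e^\top\hat Be/10$, so that $|X_B|\le1/10$ and $z^\top Pz=1+X_B$.

A test point with these kernel values exists whenever $h\ge z^\top G^{-1}z$: take $\sum_j(G^{-1}z)_j\psi_j$ and add a vector of the required length orthogonal to all $\psi_j$. By (10), it is enough that

$$h\ge1+X_B+3/\lambda. \tag{11}$$

By Lemma 1, the variance at that point is

$$v=h-z^\top(I+G)^{-1}z=h-1-X_B. \tag{12}$$

We will only use $h\le6$. Dividing the test point by $\sqrt6$ gives $k_{**}\le1$ and preserves relative errors, so we ignore this scaling.

**Step 4: Proof of (a).** Let $e=(u,w)/\sqrt{2q}$, with $u,w$ independent and uniform in $\{\pm1\}^q$. Then

$$X_B=\frac{u^\top Bw}{10c_0q^{3/2}},\qquad\mathbb EX_B^2=\zeta^2,\qquad\text{where }\zeta=\frac1{10c_0\sqrt q}.$$

Take $h=1+\tau$ with $\tau=20\zeta+3/\lambda$. By Chebyshev's inequality, $|X_B|\le20\zeta$ for all but a fraction $1/400$ of the pairs $(u,w)$. For these pairs (11) holds and $v\le2\tau$. By (12), an accurate answer then determines $X_B$ up to an error of

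$$2\varepsilon\tau\le40\varepsilon\zeta+6/\sqrt J\le\zeta/5.$$

Take the median of a constant number of independent copies of the predictor, so that its failure probability is at most $1/400$. This multiplies the memory by a constant.

Call $B$ *good* if the resulting estimate of $X_B$ has error above $\zeta/5$ on less than a fraction $1/32$ of the pairs. For each $B$, the expected fraction is at most $1/200$, so $B$ is good with probability above $1/2$. We can therefore fix all randomness so that at least half of $\mathcal B$ is good.

Suppose two distinct good matrices $B,B'$ produce the same memory. They then receive the same answers. Hence $Y=X_B-X_{B'}$ satisfies $|Y|\le2\zeta/5$ outside a set of probability less than $1/16$.

On the other hand, (9) gives $\mathbb EY^2\ge\zeta^2$. For any matrix $\Delta$, the fourth moment bound for random signs gives

$$\mathbb E(u^\top\Delta w)^4\le3\,\mathbb E\|\Delta w\|^4\le9\|\Delta\|_F^4,$$

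so $\mathbb EY^4\le9(\mathbb EY^2)^2$. The Paley–Zygmund inequality now yields

$$\Pr(|Y|\ge\zeta/2)\ge\frac{(3/4)^2}{9}=\frac1{16},$$

a contradiction. Thus there are at least $\frac14e^{q^2/8}$ distinct memories, which requires $\Omega(J^2)$ bits.

**Step 5: Proof of (b).** Fix the randomness so that, for at least two thirds of $\mathcal B$, the predictor is accurate at all test points. For two distinct such matrices, (9) gives $\|B-B'\|\ge\sqrt q$. Hence some unit vector $e$ has

$$|X_B(e)-X_{B'}(e)|\ge\frac1{10c_0}.$$

With $h=5$, the corresponding query satisfies (11) for both matrices, and both variances are at most $5$. A common answer would force the two variances to differ by at most $10\varepsilon<1/(10c_0)$, contradicting (12). So the memories are distinct, and $\Omega(J^2)$ bits are needed. □

**Proof of Corollary 3.** For (i), apply Theorem 4(a) with $J=\min\{n,(\kappa n/\varepsilon)^{2/3}\}$ and $\lambda=\kappa n/J$.

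For (ii), take $J=J_\varepsilon(K^\circ)$ and $\lambda=\varepsilon\sqrt J\ge1$. Then $J=d^\circ(\lambda)\le n$ and $\lambda J\le\operatorname{Tr}K^\circ\le\kappa n$. By the monotonicity properties of $d^\circ$, every member of the hard family satisfies

$$d(\gamma)\le J\min\{1,\lambda/\gamma\}\le d^\circ(\gamma).$$

For (iii), apply Theorem 4(b) with $\lambda=1$, taking $J=n$ and $J=d^\circ(1)$ respectively. □

**Proof of Proposition 5.** Fix $i<j$. Compare $K=I$ with the matrix $K'$ obtained by setting the entries $(i,j)$ and $(j,i)$ to $1/2$.

Consider the query with $k_{**}=1$ whose only nonzero kernel value is $1/2$, at $x_i$. It is a valid test point for both matrices, since $k_*^\top K^{-1}k_*=1/4$ and $k_*^\top K'^{-1}k_*=1/3$. The two variances are $7/8$ and $13/15$. No number approximates both to relative error $1/400$, so the two output distributions are at total variation distance at least $1/3$.

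The two training runs coincide until the pair $\{i,j\}$ is read. On input $K=I$, each pair is therefore read with probability at least $1/3$. Summing over all pairs gives the claim. □
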